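\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The Exact Logarithmic Regret of Online Pricing and Capacity Sizing in a $GI/GI/1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a provider who learns the best fee and service rate for a $GI/GI/1$ queue whose interarrival and service distributions are unknown. Chen, Liu and Hong obtained regret $O(\log^2 n)$ over $n$ customers, and Li, Liang, Chen and Zhang lowered it to $O(\log n)$. We determine the optimal leading term. Our algorithm, \emph{Resampling-based Efficient Learning in Queue} (RELiQ), has regret $(\kappa+o(1))\log n$ for an explicit constant $\kappa$. A local minimax lower bound with the same constant holds for every policy that keeps its decision fixed during busy periods. RELiQ needs no convexity, uniform stability, exponential moments or problem-dependent tuning. With arbitrary continuous demand and cost functions, its regret is logarithmic for almost every holding cost when interarrival times have two moments and service times have four. The fourth moment cannot be weakened. In the $M/M/1$ queue with optimal load $\rho$, the constant $\kappa$ is smaller than that of optimally tuned gradient descent by a factor of at least $4\rho^2/(1-\rho)^2$.
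\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Methodology}

\subsubsection{Pricing and capacity sizing with unknown distributions}
A single server works at rate $\mu$, at a cost of $c(\mu)$ per unit of time. A fee $p$ attracts customers at rate $\lambda(p)$, and each customer in the system costs $h_0>0$ per unit of time. The provider wishes to solve
\begin{equation}\label{eq:problem}
\min_{x=(\mu,p)\in\cB} f(x)\equiv h_0\EE[Q_\infty(\mu,p)]+c(\mu)-p\lambda(p),
\end{equation}
where $Q_\infty$ is the stationary number in system. The functions $\lambda$ and $c$ are known, but the shapes of the interarrival and service distributions must be learned while the queue operates. The \emph{regret} is the expected cost in excess of what the optimal cost rate $f^*=\min f$ would have produced.

The main theorem of \citet[Theorem 3]{CLH} bounds the regret of their gradient algorithm, GOLiQ, by $O(\log^2n)$ after $n$ customers. It assumes light tails, stability of every decision in $\cB$, and a strong convexity condition. They conjectured that this order is optimal and left lower bounds open. \citet{LLCZ} refuted the conjecture by showing that single-sample (``stream'') stochastic gradient descent (SGD) has regret $O(\log n)$. This is the best bound we know of. It leaves open how small the regret can be, and whether gradient methods reach that level.

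\subsubsection{A resampling method}
The unknown distributions enter \eqref{eq:problem} only through the mean queue length $q(\rho)$, a convex function of the load $\rho=\lambda(p)/\mu$. Spitzer's identity writes the slope of $q$ as a series of expectations. RELiQ estimates the terms of this series, at all loads at once, by reshuffling the interarrival and service times observed so far. It corrects the estimate using the known means of those times and then minimizes the estimated objective. The new decision takes effect when a customer next finds the system empty.

\subsection{Advantages, Challenges and Contributions}

\subsubsection{Resampling vs.\ gradient methods}
Gradient methods use the delays that customers actually experienced. In a congested queue, much of the noise in these delays arises because the realized load differs slightly from the nominal load. The provider knows the nominal load, so this noise can be removed. Removing it improves the regret by a factor that is unbounded as the load approaches one. Estimating the whole function $q$ also lets us minimize globally, so that convexity is unnecessary.

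\subsubsection{Challenges}
The slope of $q$ is an infinite series with discontinuous terms, and we need its estimation error uniformly in $\rho$ under a borderline moment condition. Moreover, $f$ may be nonsmooth and may have several minimizers. Neither the upper bound nor the lower bound can therefore rest on a Taylor expansion of $f$. We work instead with the optimal value as a function of the holding cost, which is always concave.

\subsubsection{Main Contributions}
\begin{itemize}
\item We prove that RELiQ has regret $(\kappa+o(1))\log n$, with $\kappa$ given by \eqref{eq:kappa} (Theorem \ref{thm:main}). The regret is $O(\log n)$ under the convexity condition of \citet{CLH}, and for almost every $h_0$ without it. Neither light tails nor uniform stability is required.
\item We prove a local minimax lower bound with the same constant (Theorem \ref{thm:lower}). It applies to the suboptimality of the decisions of any policy, and to the total regret of any policy that does not switch within a busy period. For smooth problems the upper bound is locally uniform, so $\kappa$ is exactly the local minimax constant. When the optimal value is curved in $h_0$, an infinite fourth service moment makes this constant infinite.
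\item We compute the efficient variance for the $M/M/1$ queue and show that the gain over gradient methods is unbounded (Proposition \ref{prop:mm1}). With a linear staffing cost, it grows at least linearly in the demand rate.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:regret} reduces the regret to the error of a slope estimator. Section \ref{sec:alg} constructs the estimator and states the main results. Section \ref{sec:mm1} treats the $M/M/1$ queue and Section \ref{sec:concl} concludes. The remaining proofs are in the supplementary material.

\section{Related Literature}\label{sec:lit}
Our results connect three lines of work.

\paragraph{Pricing, capacity sizing and learning in queues.}
\citet{LW} solve \eqref{eq:problem} approximately in heavy traffic. Stochastic approximation with infinitesimal perturbation analysis (IPA) was studied by \citet{Fu} and \citet{LG}, where updates at regeneration times already appear. We take the model, the notion of regret and its separation into two parts from \citet{CLH}. The closest later result is the $O(\log n)$ bound of \citet{LLCZ}; see also \citet{CDT}. These analyses assume strong convexity and geometric ergodicity for their logarithmic rates, and they do not identify the optimal constant. \citet{CHL} allow an unknown demand curve and obtain regret $O(\sqrt T\log T)$ over time $T$. We keep the demand curve known.

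\paragraph{Efficient estimation of stationary quantities.}
U-statistics of growing order are due to \citet{Frees}, and the regression correction for a known mean goes back to \citet{Levit}. \citet{SW} combine the two for linear processes, and our estimator adapts their construction. Plug-in estimation for queues is studied by \citet{Pitts}. A recent preprint \citep{MCKS} proves efficiency of the plug-in estimator of the mean wait and notes the role of the fourth moment. The value of known input moments in heavy traffic is familiar in simulation \citep{MS,Asm92}. What we need beyond these results is control of the slope, uniformly in the load and in mean square.

\paragraph{Sharp constants in learning and optimization.}
Summing efficient one-step risks to obtain a logarithmic constant is classical \citep{CB}. For linear stochastic optimization, \citet{YY} express a local minimax constant through the Hessian of a support function. The idea that quadratic growth holds for almost every linear perturbation appears in \citet{DL}. Our lower bound writes the loss as a mixture of two-action problems, in the spirit of \citet{Sch}.

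\section{Problem Setting and Algorithm Outline}\label{sec:model}

\subsection{Model and Assumptions}
Let $(U_i)$ and $(V_i)$ be independent i.i.d.\ sequences of nonnegative variables with mean one and unknown laws $P=(P_U,P_V)$. Under decision $x=(\mu,p)$, customer $i$ pays $p$, needs service time $V_i/\mu$, and is followed by the next arrival after time $U_i/\lambda(p)$. Service is first-in-first-out. Put
\[
\rho(x)=\lambda(p)/\mu,\qquad g(x)=c(\mu)-p\lambda(p).
\]

\begin{assumption}[Demand and cost]\label{as:model}
The set $\cB\subset(0,\infty)\times\mathbb R$ is compact, the functions $\lambda>0$ and $c$ are continuous, and some $x^\circ\in\cB$ has load $\rho^\circ=\rho(x^\circ)<1$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
$\EE U^2<\infty$, $\EE V^4<\infty$, and $U$ and $V$ are not both constant.
\end{assumption}

These two assumptions are in force unless we say otherwise. The letter $C$ denotes a finite constant that may change from line to line.

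Let $A_k=V_1+\dots+V_k$, $B_k=U_1+\dots+U_k$ and
\[
H_k(\rho)=\frac{A_k}{k}\one\{\rho A_k>B_k\}.
\]
Little's law and Spitzer's identity \citep[Chapters VIII and X]{Asm03} give $f(x)=g(x)+h_0q(\rho(x))$, where for $\rho<1$
\begin{equation}\label{eq:spitzer}
q(\rho)=\rho+\sum_{k\ge1}\frac{\EE(\rho A_k-B_k)^+}{k}=\int_0^\rho m(u)\,du,
\qquad m(\rho)\equiv1+\sum_{k\ge1}\EE H_k(\rho).
\end{equation}
The slope $m\ge1$ is nondecreasing and left-continuous. Kingman's bound gives
\begin{equation}\label{eq:kingman}
q(\rho)\le 1+\frac{\EE U^2+\EE V^2}{2(1-\rho)}.
\end{equation}
Since $\EE(A_k-B_k)^+\ge\EE(V-U)^+>0$, we have $q(\rho)\to\infty$ as $\rho\uparrow1$. We set $q=\infty$ on $[1,\infty)$. For the analysis only, fix $\bar\rho<1$ such that
\begin{equation}\label{eq:rhobar}
q(\bar\rho)-q(\rho^\circ)\ge\Omega+4,\qquad \Omega\equiv(\max_{\cB}g-\min_{\cB}g)/h_0,
\end{equation}
and let $\bar\cB=\{x\in\cB:\rho(x)\le\bar\rho\}$. Minimizers of $f$ exist, and their loads are below $\bar\rho$. The excess costs of $x$ per unit of time and per customer are
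\[
\Delta(x)=f(x)-f^*,\qquad \ell(x)=\Delta(x)/\lambda(p).
\]

\paragraph{Regular holding costs.}
The optimal value $F(h)=\min_{\cB}\{g(x)+hq(\rho(x))\}$ is concave in $h>0$. If $x$ is optimal at $h$, then $q(\rho(x))$ is a supergradient of $F$ at $h$. So when $F'(h_0)$ exists, all minimizers of $f$ have the same load $\rho^*$, determined by $q(\rho^*)=F'(h_0)$. We call $h_0$ \emph{regular} if
\begin{equation}\label{eq:expand}
F(h_0+t)=F(h_0)+F'(h_0)t-\tfrac12\chi t^2+o(t^2)\qquad(t\to0)
\end{equation}
for some $\chi\ge0$, and either $\chi=0$ or $m$ is continuous at $\rho^*$.

\begin{lemma}[Regularity is generic]\label{lem:generic}
Lebesgue-almost every $h_0>0$ is regular. If $h_0$ is regular, there is $c_0>0$ such that
\begin{equation}\label{eq:growth}
\Delta(x)\ge c_0(\rho(x)-\rho^*)^2\qquad\text{for all }x\in\bar\cB.
\end{equation}
Condition \eqref{eq:growth} also holds, with $\rho^*=\rho(x^*)$, in the setting of \citet{CLH}, where $\cB$ is a rectangle, $\lambda$ is $C^1$, and $(x-x^*)^T\nabla f(x)\ge K_0\|x-x^*\|^2$ on $\cB$.
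\end{lemma}

The next assumption is used only to identify the constant.

\begin{assumption}[Optimal demand rate]\label{as:reg}
The holding cost $h_0$ is regular, and all minimizers of $f$ have the same demand rate $\lambda^*$.
\end{assumption}

The second requirement follows from the first if $\mu$ or $p$ is fixed. It also follows if $\cB$ is a rectangle, $\lambda$ is strictly decreasing, $c$ is convex and revenue is strictly concave in the demand rate, as for logistic demand. In that case $g$ is strictly convex in $\lambda$ along the ray $\mu=\lambda/\rho^*$.

\paragraph{The constant.}
For $1\le K\le\infty$ define
\[
\psi^K_V(v;\rho)=\sum_{k\le K}k\,\EE[H_k(\rho)\mid V_1=v],\qquad
\psi^K_U(u;\rho)=\sum_{k\le K}k\,\EE[H_k(\rho)\mid U_1=u],
\]
and omit $K$ when it is infinite. These functions measure the influence of one observation on $m(\rho)$. Their linear parts carry no uncertainty, because the means are known. Accordingly, let
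\[
\sigma^2(\rho)=\inf_{\beta}\Var\big(\psi_V(V;\rho)-\beta V\big)+\inf_{\beta}\Var\big(\psi_U(U;\rho)-\beta U\big).
\]
Under Assumption \ref{as:reg} we define
\begin{equation}\label{eq:kappa}
\kappa=\frac{\chi h_0^2}{2\lambda^*}\cdot\frac{\sigma^2(\rho^*)}{m(\rho^*)^2},
\end{equation}
with $\kappa=0$ if $\chi=0$. The second factor is the relative variance with which the slope can be estimated. A relative error in the slope acts like the same relative error in $h_0$, and the first factor is the cost per customer of such an error.

\paragraph{Neighborhoods and smooth instances.}
Let $\cN_\delta$ be the set of pairs $P'$ of mean-one laws whose densities with respect to $P_U$ and $P_V$ take values in $[1-\delta,1+\delta]$. Put $\delta_0=(1-\bar\rho)/8$. A \emph{local sequence} is a sequence $P_n\in\cN_{\delta_n}$ with $\delta_0\ge\delta_n\to0$. Quantities computed under $P'$ or $P_n$ carry the subscript $P'$ or $n$. The constant sequence $P_n=P$ is local, and it suffices for all upper bounds at a fixed law.

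We call the instance \emph{smooth} if $U$ has a bounded density, $f$ has a unique minimizer $x^*$ which is interior to $\cB$, the functions $\lambda,c,q$ are $C^2$ near $p^*,\mu^*,\rho(x^*)$, and $\Lambda=\nabla^2f(x^*)$ is positive definite.

\subsection{Outline of RELiQ}
Let $\hat m_n$ be an estimate of the function $m$ computed from the first $n$ pairs $(U_i,V_i)$. Let $\hat x_n$ be a measurable minimizer of
\begin{equation}\label{eq:plugin}
g(x)+h_0\int_0^{\rho(x)}\hat m_n(u)\,du
\quad\text{over}\quad
\cB_n=\Big\{x\in\cB:\rho(x)\le1-\frac{1-\rho^\circ}{n}\Big\}.
\end{equation}
Choose positive integers $D_k$, with partial sums $n_k=D_1+\dots+D_k$, such that
\begin{equation}\label{eq:cycles}
D_k\to\infty,\qquad D_k/n_{k-1}\to0.
\end{equation}
The choice $D_k=k$ works for every instance.

\medskip\noindent\textbf{Outline of RELiQ.} Set $x_1=x^\circ$. For $k=1,2,\dots$:
\begin{enumerate}
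\item Apply $x_k$ to the next $D_k$ customers. Keep applying it until an arriving customer finds the system empty. That customer opens cycle $k+1$.
\item Recover the first $n_k$ pairs $(U_i,V_i)$ from the arrival and departure times, and compute $\hat m_{n_k}$.
\item Set $x_{k+1}=\hat x_{n_k}$.
\end{enumerate}
Step 2 is feasible because at least $n_k$ customers have departed and the next one has arrived.

\subsection{System Dynamics}
Customer 1 finds the system empty. Let $\cF_i$ be generated by the first $i$ pairs and an independent randomization. A \emph{policy} assigns to customer $i$ an $\cF_{i-1}$-measurable decision $x(i)=(\mu(i),p(i))$. Waiting times obey
\[
W_1=0,\qquad W_{i+1}=\Big(W_i+\frac{V_i}{\mu(i)}-\frac{U_i}{\lambda(p(i))}\Big)^+.
\]
Let $N(n)=\min\{i\ge n:W_{i+1}=0\}$ be the last customer of the busy cycle that contains customer $n$. A policy is \emph{regenerative} if its loads are below one, $x(i+1)=x(i)$ whenever $W_{i+1}>0$, and $\EE N(n)<\infty$ for all $n$.

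The following bounds are used throughout.

\begin{lemma}[Uniform bounds and continuity]\label{lem:unif}
In place of $\EE V^4<\infty$, assume $\EE V^{r+2}<\infty$ with $r\in\{1,2\}$. Let $\cA_k=\{\bar\rho A_k\ge B_k-U_1\}$.
\begin{enumerate}
\item[(a)] The series $\sum_k\EE_{P'}[(A_k+k)^r;\cA_k]$ is bounded and converges uniformly over $P'\in\cN_{\delta_0}$.
\item[(b)] Uniformly over these laws, $\psi_V(v;\bar\rho)\le C(1+v^2)$ and $\psi_U(u;\bar\rho)\le C$.
\item[(c)] Along a local sequence, $m_n\to m$ uniformly on $[0,\bar\rho]$. If $m$ is continuous at $\rho\in(0,\bar\rho)$, $\rho_n\to\rho$ and $K_n\to\infty$ (possibly $K_n=\infty$), then $\psi^{K_n}_{V,n}(V;\rho_n)\to\psi_V(V;\rho)$ almost surely, and likewise for $U$.
\item[(d)] Along a local sequence, if $\Delta_n(x_n')\to0$, then eventually $x_n'\in\bar\cB$, and every limit point of $x_n'$ minimizes $f$.
\end{enumerate}
\end{lemma}

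\section{Regret Analysis}\label{sec:regret}
The regret of a regenerative policy is its expected cost minus $f^*$ times the expected elapsed time:
\begin{equation}\label{eq:regret}
R(n)=\EE\sum_{i=1}^{N(n)}\Big[h_0\Big(W_i+\frac{V_i}{\mu(i)}\Big)-p(i)+\big(c(\mu(i))-f^*\big)\frac{U_i}{\lambda(p(i))}\Big].
\end{equation}
This is the regret of \citet{CLH}, evaluated at the end of a busy cycle. They charge the old fee to the first new arrival of a cycle. Here that convention would change the total by at most $\max p-\min p$.

\paragraph{Separation of regret.}
The \emph{regret of suboptimality} is $R_2(n)=\EE\sum_{i\le N(n)}\ell(x(i))$. The rest of $R(n)$ is the \emph{regret of nonstationarity}.

\subsection{Regret of Nonstationarity}

\begin{theorem}[Regret of nonstationarity]\label{thm:nonstat}
Every regenerative policy satisfies
\[
R(n)=R_2(n)\ge\sum_{i=1}^n\EE\,\ell(x(i)).
\]
\end{theorem}

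\begin{proof}
Let $\nu_j$ be the last customer of busy cycle $j$, with $\nu_0=0$. Busy cycle $j$ contributes to \eqref{eq:regret} exactly when $\nu_{j-1}<n$. Given $\cF_{\nu_{j-1}}$, it is an ordinary busy cycle under a fixed stable decision $x$, with a finite mean number $\nu(x)$ of customers. By Wald's identity, the conditional means of $\sum V_i$ and $\sum U_i$ over the cycle equal $\nu(x)$. By the regenerative ratio formula, that of $\sum W_i$ equals $\nu(x)\EE W_\infty(x)$. The conditional mean contribution is therefore $\nu(x)\ell(x)$. Now sum over $j\le n$. Conditioning is legitimate because the $i$th summand is at least $-C(1+U_i)$ and $\EE N(n)<\infty$.
\end{proof}

\begin{remark}[Stopping at customer $n$]
Our upper bounds also hold if the sum in \eqref{eq:regret} stops at $n$. Condition on $\cF_n$ and start a second queue empty at customer $n+1$, with the same inputs. Its waits $W_i^0$ are at most $W_i$, so $N(n)$ also ends one of its busy cycles. Wald's identity gives $\EE[\sum_{n<i\le N(n)}(W_i^0-\EE W_\infty(x(n)))\mid\cF_n]=0$. The omitted terms thus have nonnegative expectation.
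\end{remark}

Waiting for an empty system lengthens the cycles of RELiQ only slightly. Let $M_k$ be the last customer of cycle $k$, with $M_0=0$.

\begin{lemma}[Cycle lengths]\label{lem:cycle}
Uniformly over laws in $\cN_{\delta_0}$,
\[
\EE[M_k-M_{k-1}\mid\cF_{M_{k-1}}]\le D_k+C(1-\rho(x_k))^{-2}.
\]
\end{lemma}

\subsection{Regret of Suboptimality}
Let $h_0$ be regular. We call a local sequence \emph{tame} if there are numbers $y_n$ such that
\begin{equation}\label{eq:tame}
F_n(h_0+t)=F_n(h_0)+y_nt-\tfrac12\chi t^2+o(t^2)\quad\text{as $t\to0$ and $n\to\infty$ jointly.}
\end{equation}
The constant sequence is tame. Along a tame sequence $F_n'(h_0)=y_n$ for large $n$, so the minimizers of $f_n$ share one load $\rho_n^*$. Lemma \ref{lem:unif}(d) gives $\rho_n^*\to\rho^*$.

\begin{lemma}[Smooth instances]\label{lem:smooth}
A smooth instance satisfies Assumption \ref{as:reg} with
\[
\chi=m(\rho^*)^2\,\nabla\rho(x^*)^T\Lambda^{-1}\nabla\rho(x^*),
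\]
and all its local sequences are tame.
\end{lemma}

The next lemma is deterministic. It converts an error in the slope into a loss.

\begin{lemma}[Cost of a slope error]\label{lem:perturb}
Let $h_0$ be regular and $P_n$ tame. Given bounded measurable functions $\tilde m_n$, put $\zeta_n=\sup_{[0,\bar\rho]}|\tilde m_n-m_n|$ and let $\tilde x_n$ minimize $g(x)+h_0\int_0^{\rho(x)}\tilde m_n$ over $\bar\cB$.
\begin{enumerate}
\item[(a)] We have $\Delta_n(\tilde x_n)\le C\zeta_n^2$ for $n\ge C$, where $C$ does not depend on the functions $\tilde m_n$.
\item[(b)] Suppose $\zeta_n=O(\epsilon_n)$, where $0<\epsilon_n\to0$. If $\chi=0$, then $\Delta_n(\tilde x_n)=o(\epsilon_n^2)$. If $\chi>0$ and $(\tilde m_n-m_n)/\epsilon_n$ converges to a constant $z$ uniformly on $|\rho-\rho_n^*|\le\sqrt{\epsilon_n}$, then
\[
\frac{\rho(\tilde x_n)-\rho_n^*}{\epsilon_n}\to-\frac{\chi h_0z}{m(\rho^*)^2},\qquad
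\frac{\Delta_n(\tilde x_n)}{\epsilon_n^2}\to\frac{\chi h_0^2z^2}{2m(\rho^*)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Regret of suboptimality]\label{thm:subopt}
Let $P_n$ be a local sequence, and let $\hat m_n$ be computed from $n$ pairs with law $P_n$. Put $\zeta_n=\sup_{[0,\bar\rho]}|\hat m_n-m_n|$. Suppose that:
\begin{enumerate}
\item[(a)] $\PP_n(\hat x_n\notin\bar\cB)=O(n^{-5})$;
\item[(b)] the variables $n\zeta_n^2$ are uniformly integrable;
\item[(c)] if $h_0$ is regular and $\chi>0$, there are variables $Z_n\Rightarrow N(0,\sigma^2(\rho^*))$ such that, for every $r_n\to0$,
\[
\sup_{|\rho-\rho^*|\le r_n}\big|\sqrt n\,(\hat m_n-m_n)(\rho)-Z_n\big|\to0\quad\text{in probability.}
\]
\end{enumerate}
If $P_n=P$, then $\EE\ell(\hat x_n)=O(n^{-1/2})$, and under \eqref{eq:growth} $\EE\ell(\hat x_n)=O(n^{-1})$. If Assumption \ref{as:reg} holds and $P_n$ is tame, then $n\ell_n(\hat x_n)$ is uniformly integrable and
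\[
n\,\EE_n\ell_n(\hat x_n)\to\kappa.
\]
\end{theorem}

\section{RELiQ for the $GI/GI/1$ Queue}\label{sec:alg}

\subsection{A Slope Estimator}
For a function $\phi$ of the first $k\le n$ pairs, let $\UU_n\phi$ be the average of
\[
\phi(U_{\pi(1)},\dots,U_{\pi(k)},V_{\pi'(1)},\dots,V_{\pi'(k)})
\]
over all pairs $(\pi,\pi')$ of permutations of $\{1,\dots,n\}$. With $K=\lceil n^{1/4}\rceil$ and $J=\lceil n^{1/8}\rceil$, define
\begin{gather*}
\check m_n(\rho)=1+\sum_{k\le K}\UU_nH_k(\rho),\\
\hat b_V(\rho)=\sum_{k\le J}\UU_n[H_k(\rho)(A_k-k)],\qquad
\hat b_U(\rho)=\sum_{k\le J}\UU_n[H_k(\rho)(B_k-k)].
\end{gather*}
Let $\bar V_n$ be the sample mean and $\hat v_V=n^{-1}\sum_{i\le n}(V_i-1)^2$, and likewise for $U$. Our estimator is
\begin{equation}\label{eq:est}
\hat m_n=\check m_n-\gamma_n,\qquad
\gamma_n(\rho)=\Pi_n\Big(\frac{\hat b_V(\rho)}{\hat v_V}(\bar V_n-1)+\frac{\hat b_U(\rho)}{\hat v_U}(\bar U_n-1)\Big).
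\end{equation}
Here $\Pi_n$ projects onto $[-n^{-1/2}\log n,\,n^{-1/2}\log n]$, and a term with zero denominator is dropped.

\begin{lemma}[Efficiency of the estimator]\label{lem:est}
The estimator \eqref{eq:est} satisfies conditions (a)--(c) of Theorem \ref{thm:subopt} along every local sequence.
\end{lemma}

\subsection{The Regret of RELiQ}

\begin{theorem}[Regret of RELiQ]\label{thm:main}
Suppose Assumptions \ref{as:model} and \ref{as:mom} hold. Then RELiQ, with estimator \eqref{eq:est} and cycle lengths \eqref{eq:cycles}, is regenerative and has the following properties.
\begin{enumerate}
\item[(i)] For every $h_0>0$, $R(n)=O(\sqrt n)$.
\item[(ii)] Under \eqref{eq:growth}, $R(n)=O(\log n)$. This covers almost every $h_0$, and every $h_0$ for which the convexity condition of \citet{CLH} holds.
\item[(iii)] Under Assumption \ref{as:reg},
\[
R(n)=(\kappa+o(1))\log n.
\]
\item[(iv)] For a smooth instance, $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P'\in\cN_\delta}\frac{R_{P'}(n)}{\log n}=\kappa$.
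\end{enumerate}
\end{theorem}

\begin{remark}[Computation]\label{rem:mc}
The average $\UU_n$ may be replaced by an average over $n^2$ independent random pairs of permutations. Theorem \ref{thm:main} is unaffected, as we check at the end of Section \ref{pf:est}. An update then takes polynomially many arithmetic operations and one minimization over the plane.
\end{remark}

\subsection{A Matching Lower Bound}
A policy tailored to one law $P$ can have zero regret at $P$. A lower bound must therefore involve neighboring laws. The policies below may depend on $P$, $\delta$ and $n$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumptions \ref{as:model}--\ref{as:reg} hold, with $\EE V^4<\infty$ weakened to $\EE V^3<\infty$. Then for every $\delta\in(0,\delta_0]$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{\text{policies}}\ \sup_{P'\in\cN_\delta}\ \frac1{\log n}\sum_{i=1}^n\EE_{P'}\ell_{P'}(x(i))\ \ge\ \kappa.
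\end{equation}
If $\chi>0$ and $\EE V^4=\infty$, then $\kappa=\infty$.
\end{theorem}

By Theorem \ref{thm:nonstat}, the bound applies to the total regret of regenerative policies. Together with Theorem \ref{thm:main}(iv), it shows that every smooth instance satisfying Assumptions \ref{as:model} and \ref{as:mom} has
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\text{regenerative}}\ \sup_{P'\in\cN_\delta}\frac{R_{P'}(n)}{\log n}=\kappa,
\]
and the same holds with $\limsup$.

\begin{remark}[On the policy class]
Some restriction is needed for a lower bound on the total regret. The benchmark $f^*$ is the best \emph{static} cost rate. A policy that reacts to the current queue length can have a lower long-run cost (see \citealp{AS}), and then its regret is negative and linear. The bound \eqref{eq:lower} itself holds for all policies.
\end{remark}

\section{The $M/M/1$ Queue: Comparison to Gradient Methods}\label{sec:mm1}
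Let $G_i$ be one plus the sum of $V_j$ over the customers $j<i$ in the busy cycle of customer $i$. In our notation, the IPA gradient of \citet[Lemma 5]{CLH} is
\[
\nabla g(x)+h_0G_i\nabla\rho(x),
\]
and $G_i$ has stationary mean $m(\rho)$. If $\nu$ is the number of customers in the first busy cycle, the long-run variance of $G_i$ is
\[
\sigma_{\rm IPA}^2(\rho)=\frac{1}{\EE\nu}\,\EE\Big(\sum_{i\le\nu}(G_i-m(\rho))\Big)^2.
\]

\begin{proposition}\label{prop:mm1}
If $U$ and $V$ are exponential and $\varepsilon=1-\rho\in(0,1)$, then
\[
\frac{\sigma^2(\rho)}{m(\rho)^2}=(1-\varepsilon^2)^2+\frac{(1-\varepsilon)(1+4\varepsilon+5\varepsilon^2)}{(1+\varepsilon)^3}\le2,
\qquad
\frac{\sigma_{\rm IPA}^2(\rho)}{m(\rho)^2}\ge\frac{8\rho^2}{(1-\rho)^2}.
\]
\end{proposition}

The learner is not told that the laws are exponential. To compare regrets, take a smooth instance and let $\Sigma_0=h_0^2\sigma^2_{\rm IPA}(\rho^*)\nabla\rho(x^*)\nabla\rho(x^*)^T$ be the long-run covariance of the IPA gradient. In the central limit theory of stochastic approximation, the smallest limiting covariance is $\Lambda^{-1}\Sigma_0\Lambda^{-1}$. It is reached by the optimal matrix gain or by averaging \citep{BMP,PJ}; \citet{LLCZ} prove a limit theorem for averaged stream SGD.

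Consider any policy for which $\sqrt i\,(x(i)-x^*)$ has a centered normal limit with at least this covariance. Taylor's formula, Fatou's lemma and Lemma \ref{lem:smooth} give
\[
\liminf_{n\to\infty}\frac{1}{\log n}\sum_{i\le n}\EE\ell(x(i))
\ \ge\ \frac{\operatorname{tr}(\Lambda^{-1}\Sigma_0)}{2\lambda^*}
=\frac{\sigma^2_{\rm IPA}(\rho^*)}{\sigma^2(\rho^*)}\,\kappa
\ \ge\ \frac{4(\rho^*)^2}{(1-\rho^*)^2}\,\kappa.
\]
The joint example in Section 6.2 of \citet{CLH} has $\rho^*\approx0.73$, where the last factor is about 30. If $c(\mu)=c_1\mu$, the first-order condition in $\mu$ is $c_1=h_0\lambda^*/(\mu^*-\lambda^*)^2$. The factor then equals $4c_1\lambda^*/h_0$, which is proportional to the demand rate.

\section{Conclusion}\label{sec:concl}
The cost of learning the best static fee and capacity is $\kappa\log n$ to leading order. The constant is the product of a curvature of the optimal value and the efficient relative variance of the slope of the mean queue length. Resampling attains it, while gradient methods based on observed delays can miss it by an arbitrarily large factor.

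Our bounds are asymptotic for a fixed instance, and we do not control their lower-order terms uniformly in the load. The upper bound is proved to be locally uniform only for smooth instances. The variance reduction also relies on the demand curve being known exactly. Finite-horizon bounds in heavy traffic, and sharp constants against state-dependent benchmarks, are natural next questions.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:generic}}\label{pf:generic}
The right derivative of $F$ is monotone, hence differentiable almost everywhere. At each such point, integration gives \eqref{eq:expand}. Two points with $\chi>0$ cannot share a value of $F'$, since $F$ would be affine between them. They therefore have different optimal loads. As $m$ has countably many jumps, only countably many of these points fail to be regular.

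Now let $h_0$ be regular and put $d(x)=q(\rho(x))-F'(h_0)$. By the definition of $F$,
\begin{equation}\label{eq:dual}
\Delta(x)+t\,d(x)\ge F(h_0+t)-F(h_0)-F'(h_0)t,
\end{equation}
with equality if $x$ is optimal for the holding cost $h_0+t$. For some $C_1$ and $t_0>0$, the right side is at least $-C_1t^2$ when $|t|\le t_0$. Enlarge $C_1$ so that $q(\bar\rho)\le2C_1t_0$, and take $t=-d(x)/(2C_1)$. Since $m\ge1$,
\begin{equation}\label{eq:qg}
\Delta(x)\ge\frac{d(x)^2}{4C_1}\ge\frac{(\rho(x)-\rho^*)^2}{4C_1},\qquad x\in\bar\cB.
\end{equation}

In the setting of \citet{CLH}, integration along the segment from $x^*$ to $x$ gives $\Delta(x)\ge K_0\|x-x^*\|^2/2$. As $\rho(\cdot)$ is Lipschitz, \eqref{eq:growth} follows. \qed

\subsection{Proof of Lemma \ref{lem:unif}}
Put $\epsilon=(1-\bar\rho)/4$ and
\[
S=\sup_{k\ge1}\sum_{i=2}^k\big((\bar\rho+\epsilon)V_i+\epsilon-U_i\big),\qquad \Gamma=(1+V_1+S)/\epsilon.
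\]
On $\cA_k$ we have
\[
\epsilon(A_k+k)\le(\bar\rho+\epsilon)A_k+\epsilon k-(B_k-U_1)\le\epsilon\Gamma.
\]
Hence, for $j\in\{1,2\}$ and $K\ge0$,
\begin{equation}\label{eq:Gamma}
\sum_{k>K}(A_k+k)^j\one_{\cA_k}\le\Gamma^{j+1}\one\{\Gamma>K\}.
\end{equation}

Under any $P'\in\cN_{\delta_0}$, the variable $V$ is stochastically smaller than a variable with tail $\min\{1,(1+\delta_0)\PP(V>v)\}$. Likewise $U$ is stochastically larger than a nonnegative variable with tail $(1-\delta_0)\PP(U>u)$. The random walk built from these two variables has drift at most
\[
(\bar\rho+\epsilon)(1+\delta_0)+\epsilon-(1-\delta_0)\le-\epsilon.
\]
The maximum of a random walk with negative drift has a finite $a$th moment if the positive part of its increment has a finite $(a+1)$th moment \citep{KW}. So $S$, which is independent of $(U_1,V_1)$, is dominated under all $P'$ by one variable with a finite $(r+1)$th moment. With \eqref{eq:Gamma} this proves (a). Since $kH_k(\bar\rho)\le A_k\one_{\cA_k}$, conditioning \eqref{eq:Gamma} on $V_1$ or $U_1$, with $j=1$, proves (b). It also shows that, for fixed $v$ and $u$, the series defining $\psi_V$ and $\psi_U$ converge uniformly in $P'$ and $\rho\le\bar\rho$.

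It therefore suffices to prove (c) term by term. As $0\le H_k\le A_k/k$,
\[
|\EE_nH_k(\rho)-\EE H_k(\rho)|\le(1+\delta_n)^{2k}-1.
\]
The same bound holds given $U_1=u$, and given $V_1=v$ with an extra factor $1+v$. If $m$ is continuous at $\rho$, then every $H_k$ is almost surely continuous at $\rho$. By Fubini's theorem this remains true given $V_1=v$ or $U_1=u$, for almost all $v$ and $u$. Dominated convergence completes (c).

For (d), part (c) and \eqref{eq:rhobar} give $f_n(x)\ge f_n(x^\circ)+3h_0$ whenever $\rho(x)\ge\bar\rho$ and $n$ is large. On the compact set $\bar\cB$, the functions $f_n$ converge uniformly to the continuous function $f$. \qed

\subsection{Proof of Lemma \ref{lem:cycle}}
Condition on $\cF_{M_{k-1}}$ and write $\rho=\rho(x_k)$ and $\varepsilon=1-\rho$. Let $Y=\lambda(p_k)W_{M_{k-1}+D_k+1}$. The cycle starts empty, so $\EE Y\le q(\rho)\le C/\varepsilon$ by \eqref{eq:kingman}. The number of customers beyond the first $D_k$ is the time taken by a random walk with increments $\rho V-U$, started at $Y$, to enter $(-\infty,0]$.

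Replace $U$ by $\min(U,b)$, where $b=2\EE U^2/\varepsilon$. This can only increase that time. The new walk has drift at most $-\varepsilon/2$ and stays above $-b$ up to its entrance. By Wald's identity, the mean entrance time is at most $2(\EE Y+b)/\varepsilon\le C/\varepsilon^2$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
Let $P_n$ be a local sequence, and let $\varphi$ and $\varphi_n$ be the densities of $U$ under $P$ and $P_n$. Integrating out $U_1$ shows that $\EE_nH_k(\rho)$ is the integral from $0$ to $\rho$ of
\[
\omega_{k,n}(u)=\EE_n\big[k^{-1}A_k^2\,\varphi_n(uA_k-B_k+U_1)\big].
\]
For $u\le\bar\rho$ this is at most $2\|\varphi\|_\infty\EE_n[A_k^2;\cA_k]$. It also lies between $(1-\delta_n)^{2k}$ and $(1+\delta_n)^{2k}$ times its value under $P$. By Lemma \ref{lem:unif}(a), $m$ is Lipschitz on $[0,\bar\rho]$, and the Lipschitz constant of $m_n-m$ tends to zero. Together with Lemma \ref{lem:unif}(c), this shows that the Lipschitz constant of
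\[
\nabla(f_n-f)(x)=h_0(m_n-m)(\rho(x))\nabla\rho(x)
\]
tends to zero on a neighborhood of $x^*$.

Let $x_n^*$ minimize $f_n$ and put $y_n=q_n(\rho(x_n^*))$. By Lemma \ref{lem:unif}(d), $x_n^*\to x^*$, so $\nabla f_n(x_n^*)=0$ for large $n$. With $a=m(\rho(x^*))\nabla\rho(x^*)$ we obtain, as $e\to0$ and $n\to\infty$,
\[
\Delta_n(x_n^*+e)=\tfrac12e^T\Lambda e+o(\|e\|^2),\qquad
q_n(\rho(x_n^*+e))-y_n=a^Te+o(\|e\|).
\]
The quantity $F_n(h_0+t)-F_n(h_0)-y_nt$ is the minimum over $e$ of the first expression plus $t$ times the second. For small $t$ and large $n$, \eqref{eq:rhobar} places the minimizer in $\bar\cB$. It then has $\Delta_n=O(|t|)$, so $e\to0$ by Lemma \ref{lem:unif}(d). The minimum is nonpositive, which forces $e=O(|t|)$. Its value is therefore $-\frac12t^2a^T\Lambda^{-1}a+o(t^2)$. This is \eqref{eq:tame}, and the constant sequence gives \eqref{eq:expand}. \qed

\subsection{Proof of Lemma \ref{lem:perturb}}
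Put $d_n(x)=q_n(\rho(x))-y_n$ and $e_n(x)=\int_{\rho_n^*}^{\rho(x)}(\tilde m_n-m_n)$. Inequality \eqref{eq:dual} holds under $P_n$. By tameness, so does \eqref{eq:qg}, with one constant $C_1$ for all large $n$. The optimality of $\tilde x_n$ means that
\begin{equation}\label{eq:opt}
\Delta_n(\tilde x_n)+h_0e_n(\tilde x_n)\le\Delta_n(x)+h_0e_n(x),\qquad x\in\bar\cB.
\end{equation}
Taking for $x$ a minimizer of $f_n$, we get
\begin{equation}\label{eq:sandwich}
\frac{d_n(\tilde x_n)^2}{4C_1}\le\Delta_n(\tilde x_n)\le h_0\zeta_n|\rho(\tilde x_n)-\rho_n^*|\le h_0\zeta_n|d_n(\tilde x_n)|.
\end{equation}
Hence $|d_n(\tilde x_n)|\le4C_1h_0\zeta_n$, and (a) follows.

For (b), pass to any subsequence along which $d_n(\tilde x_n)/\epsilon_n\to d_\infty$ and $\Delta_n(\tilde x_n)/\epsilon_n^2\to\Delta_\infty$. Both sequences are bounded. Apply \eqref{eq:dual} with $t=s\epsilon_n$ and use \eqref{eq:tame} to get
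\begin{equation}\label{eq:quad}
\Delta_\infty+sd_\infty+\tfrac12\chi s^2\ge0\qquad\text{for all }s\in\mathbb R.
\end{equation}
If $\chi=0$, this forces $d_\infty=0$, and then $\Delta_\infty=0$ by \eqref{eq:sandwich}.

Suppose $\chi>0$. Put $s_0=h_0z/m(\rho^*)$, and let $x_n'$ be optimal under $P_n$ for the holding cost $h_0+s_0\epsilon_n$. Then \eqref{eq:dual} holds with equality for $x_n'$ at $t=s_0\epsilon_n$. Subtracting this equality from the inequalities at $t=(s_0\pm1)\epsilon_n$ gives $d_n(x_n')=O(\epsilon_n)$. So the loads of both $x_n'$ and $\tilde x_n$ are $\rho_n^*+O(\epsilon_n)$, and $x_n'\in\bar\cB$ eventually.

Since $m_n\to m$ uniformly and $m$ is continuous at $\rho^*$, both points satisfy
\[
d_n(x)=(m(\rho^*)+o(1))(\rho(x)-\rho_n^*),\qquad h_0e_n(x)=s_0\epsilon_nd_n(x)+o(\epsilon_n^2).
\]
Now \eqref{eq:opt} with $x=x_n'$ yields $\Delta_\infty+s_0d_\infty\le-\frac12\chi s_0^2$. Thus the quadratic in \eqref{eq:quad} attains its minimum, zero, at $s_0$. It follows that $d_\infty=-\chi s_0$ and $\Delta_\infty=\chi s_0^2/2$, which gives both limits. \qed

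\subsection{Proof of Theorem \ref{thm:subopt}}
By \eqref{eq:kingman}, $\ell_n\le Cn$ on $\cB_n$. Condition (a) then gives $n\EE_n[\ell_n(\hat x_n);\hat x_n\notin\bar\cB]\to0$. We may therefore work on the event $\{\hat x_n\in\bar\cB\}$. For large $n$ we have $\bar\cB\subset\cB_n$, so on this event $\hat x_n$ minimizes \eqref{eq:plugin} over $\bar\cB$.

If $P_n=P$, comparison with any minimizer $x^*$ of $f$ gives
\[
\Delta(\hat x_n)\le h_0\zeta_n|\rho(\hat x_n)-\rho(x^*)|.
\]
So $\Delta(\hat x_n)\le h_0\zeta_n$ always, and $\Delta(\hat x_n)\le h_0^2\zeta_n^2/c_0$ under \eqref{eq:growth}. Condition (b) gives the first two claims.

Now suppose Assumption \ref{as:reg} holds and $P_n$ is tame. Uniform integrability follows from (b) and Lemma \ref{lem:perturb}(a). Suppose $\chi>0$ and use (c) with $r_n=|\rho_n^*-\rho^*|+n^{-1/4}$. We claim that for all $C',\eta>0$ there is $\eta'>0$ such that, for large $n$,
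\[
\Big|n\Delta_n(\hat x_n)-\frac{\chi h_0^2Z_n^2}{2m(\rho^*)^2}\Big|\le\eta
\]
whenever $\sqrt n\zeta_n\le C'$ and the supremum in (c) is at most $\eta'$. Otherwise we could choose violating realizations with $n\to\infty$ and $\eta'\to0$, along which the bounded numbers $Z_n$ converge. That contradicts Lemma \ref{lem:perturb}(b) with $\epsilon_n=n^{-1/2}$.

As $\sqrt n\zeta_n$ is tight, $n\Delta_n(\hat x_n)$ converges in law to $\chi h_0^2Z^2/(2m(\rho^*)^2)$, where $Z\sim N(0,\sigma^2(\rho^*))$. If $\chi=0$, the same argument without $Z_n$ gives the limit zero. By Lemma \ref{lem:unif}(d), the demand rate at $\hat x_n$ tends to $\lambda^*$ in probability. Uniform integrability now gives $n\EE_n\ell_n(\hat x_n)\to\kappa$. \qed

\subsection{A Maximal Inequality}
The following bound is standard in empirical process theory. We include a short proof.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n$ be i.i.d. Let $0\le\phi_\rho\le\bar\phi$ be functions that are nondecreasing and left-continuous in the real parameter $\rho$. For $s\in\{2,4\}$ and an absolute constant $C$,
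\[
\Big\|\sup_\rho\Big|\frac1n\sum_{i\le n}\phi_\rho(Y_i)-\EE\phi_\rho(Y_1)\Big|\Big\|_s\le\frac{C\|\bar\phi(Y_1)\|_s}{\sqrt n}.
\]
If instead the $\phi_\rho$ are functions of $k\le n$ pairs, then $\|\sup_\rho|\UU_n\phi_\rho-\EE\phi_\rho|\|_2\le C\sqrt{k/n}\,\|\bar\phi\|_2$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent and uniform on $[0,1]$. Then $\phi_\rho(Y_i)$ is the conditional mean, given $Y_i$, of $\bar\phi(Y_i)\one\{\xi_i\bar\phi(Y_i)<\phi_\rho(Y_i)\}$. By Jensen's inequality it suffices to treat these variables. Symmetrize with independent random signs, at the cost of a factor 2. Given all $(Y_i,\xi_i)$, the sets of indices with nonzero indicator are nested in $\rho$. The supremum is thus bounded by the largest absolute partial sum of the terms $\pm\bar\phi(Y_i)/n$ in a fixed order. Doob's and Khintchine's inequalities bound its conditional $L^s$ norm by $Cn^{-1}(\sum_i\bar\phi(Y_i)^2)^{1/2}$. This proves the first claim.

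Following \citet{Hoe}, $\UU_n\phi_\rho$ is an average over $(\pi,\pi')$ of sample means over $\lfloor n/k\rfloor$ disjoint, hence i.i.d., blocks. The second claim follows by convexity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}\label{pf:est}
All norms and probabilities are taken under $P_n$.

\paragraph{Step 1: condition (a).}
By \eqref{eq:spitzer} and \eqref{eq:rhobar}, there are finite $k_0$ and $b$ such that
\[
\phi=\min\Big\{b,\ \sum_{k\le k_0}\int_{\rho^\circ}^{\bar\rho}H_k(u)\,du\Big\}
\]
has $\EE\phi\ge\Omega+2$. For large $n$, we have $\EE_n\phi\ge\Omega+1$ and $K\ge k_0$. Since $|\gamma_n|<1$, also $\hat m_n\ge\sum_{k\le k_0}\UU_nH_k\ge0$. If $\rho(\hat x_n)>\bar\rho$, comparing $\hat x_n$ with $x^\circ$ in \eqref{eq:plugin} gives
\[
\UU_n\phi\le\int_{\rho^\circ}^{\rho(\hat x_n)}\hat m_n\le\Omega.
\]
By the inequality of \citet[Section 5]{Hoe} for U-statistics with kernels in $[0,b]$, a deviation of one below the mean has probability at most $\exp(-2\lfloor n/k_0\rfloor/b^2)$.

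\paragraph{Step 2: uniform linearization.}
Let
\[
\phi_{n,\rho}(u,v)=\psi^K_{U,n}(u;\rho)+\psi^K_{V,n}(v;\rho),\qquad
\LL_n(\rho)=\frac1n\sum_{i\le n}\phi_{n,\rho}(U_i,V_i)-\EE_n\phi_{n,\rho}.
\]
Then $\LL_n$ is the first-order part of the Hoeffding decomposition of $\check m_n$ \citep[Chapters 11 and 12]{vdV}. Let $\upsilon_{ab}$ be the variance of the canonical component of $H_k(\rho)$ that depends on $a$ given service variables and $b$ given interarrival variables. Then $\Var H_k(\rho)=\sum_{a+b\ge1}\binom ka\binom kb\upsilon_{ab}$. Since $\binom ka/\binom na\le(k/n)^a$, the part of $\UU_nH_k(\rho)$ of order at least two has variance
\[
\sum_{a+b\ge2}\frac{\binom ka^2\binom kb^2}{\binom na\binom nb}\upsilon_{ab}\le\frac{k^2}{n^2}\EE_nH_k(\rho)^2.
\]
Put $T_n=\check m_n-\EE_n\check m_n-\LL_n$. By Lemma \ref{lem:unif}(a) with $r=2$, for $\rho\le\bar\rho$,
\begin{gather*}
\|T_n(\rho)\|_2\le\frac1n\sum_{k\le K}k\|H_k(\bar\rho)\|_2\le\frac{\sqrt K}{n}\Big(\sum_k\EE_n[A_k^2;\cA_k]\Big)^{1/2}\le Cn^{-7/8},\\
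0\le m_n(\rho)-\EE_n\check m_n(\rho)\le K^{-2}\sum_{k>K}\EE_n[kA_k;\cA_k]=o(n^{-1/2}).
\end{gather*}
By Fatou's lemma, the first bound also holds for right limits $T_n(\rho+)$ with $\rho<\bar\rho$.

The function $\rho+m_n(\rho)$ is increasing, left-continuous and bounded by $C$ on $[0,\bar\rho]$. So there is a grid $0=t_0<t_1<\dots$, ending at $\bar\rho$ and having at most $Cn^{5/8}$ points, such that
\[
t_j-t_{j-1}\le n^{-5/8},\qquad m_n(t_j)-m_n(t_{j-1}+)\le n^{-5/8}.
\]
For $\rho\in(t_{j-1},t_j]$, monotonicity of $\check m_n$ and $m_n$ gives
\[
(\check m_n-m_n)(t_{j-1}+)-n^{-5/8}\le(\check m_n-m_n)(\rho)\le(\check m_n-m_n)(t_j)+n^{-5/8}.
\]
The maximum of $|T_n|$ over the points $t_j$ and $t_{j-1}+$ has $L^2$ norm at most $Cn^{5/16-7/8}=Cn^{-9/16}$. Hence there is a variable $\mathcal E_n$, with $\|\mathcal E_n\|_2=o(n^{-1/2})$, such that for all $\rho\in[0,\bar\rho]$
\begin{equation}\label{eq:lin}
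\inf_t\LL_n(t)-\mathcal E_n\le(\check m_n-m_n)(\rho)\le\sup_t\LL_n(t)+\mathcal E_n.
\end{equation}
Here $t$ ranges over the points of $[0,\bar\rho]$ within $n^{-5/8}$ of $\rho$.

\paragraph{Step 3: the correction.}
By exchangeability, $\EE_n[H_k(\rho)(A_k-k)]=k\EE_n[H_k(\rho)(V_1-1)]$. Therefore
\begin{equation}\label{eq:bmean}
\EE_n\hat b_V(\rho)=\Cov_n\big(\psi^J_{V,n}(V;\rho),V\big),
\end{equation}
and likewise for $U$. These means are bounded on $[0,\bar\rho]$ by Lemma \ref{lem:unif}(b). Next,
\begin{gather*}
\|(A_k/k)(A_k-k)\|_2\le\|A_k/k\|_4\|A_k-k\|_4\le C\sqrt k,\\
\|(A_k/k)(B_k-k)\|_2=\|A_k/k\|_2\|B_k-k\|_2\le C\sqrt k.
\end{gather*}
Apply Lemma \ref{lem:max} to $H_k(\rho)(A_k-k)^\pm$ and $H_k(\rho)(B_k-k)^\pm$. For either $\hat b=\hat b_V$ or $\hat b=\hat b_U$, we get
\begin{equation}\label{eq:bdev}
\big\|\sup_\rho|\hat b(\rho)-\EE_n\hat b(\rho)|\big\|_2\le CJ^2/\sqrt n\le Cn^{-1/4}.
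\end{equation}

If $V$ is constant, its term in \eqref{eq:est} is absent. Otherwise $\hat v_V\to\Var V$ in probability, since $(V-1)^2$ is uniformly integrable under the laws $P_n$. Truncating $(V-1)^2$ at a level that retains three quarters of its mean and applying Chebyshev's inequality gives $\PP_n(\hat v_V<\frac12\Var V)=O(1/n)$. The same statements hold for $U$. So, outside an event of probability $O(n^{-1/2})$, the argument of $\Pi_n$ in \eqref{eq:est} is bounded in absolute value on $[0,\bar\rho]$ by
\begin{equation}\label{eq:gbound}
C\big(|\bar V_n-1|+|\bar U_n-1|\big).
\end{equation}

\paragraph{Step 4: condition (b).}
By Lemma \ref{lem:unif}(b), $0\le\phi_{n,\rho}(u,v)\le C(1+v^2)$ for $\rho\le\bar\rho$. Split $\phi_{n,\rho}$ according to whether $v\le\tau$ or $v>\tau$, and apply Lemma \ref{lem:max} to each part. Then $\sqrt n\sup|\LL_n|$ is at most the sum of two variables. The first is bounded in $L^4$ for fixed $\tau$. The second has $L^2$ norm at most $C\EE[(1+V^2)^2;V>\tau]^{1/2}$, which tends to zero as $\tau\to\infty$. Thus $n\sup\LL_n^2$ is uniformly integrable.

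The same splitting shows that $n$ times the square of \eqref{eq:gbound} is uniformly integrable. The exceptional event of Step 3 contributes $O(n^{-1/2}\log^2n)$ to the mean of $n\sup\gamma_n^2$. With \eqref{eq:lin}, this proves (b).

\paragraph{Step 5: condition (c).}
Here $m$ is continuous at $\rho^*$. Let $\beta_V=\Cov(\psi_V(V;\rho^*),V)/\Var V$ under $P$, with $\beta_V=0$ if $V$ is constant, and define $\beta_U$ likewise. Put
\[
Z_n=\sqrt n\,\big[\LL_n(\rho^*)-\beta_V(\bar V_n-1)-\beta_U(\bar U_n-1)\big].
\]
By Lemma \ref{lem:unif}(b) and (c), the summand $\phi_{n,\rho^*}(U,V)-\beta_VV-\beta_UU$ is dominated by $C(1+V^2+U)$. It converges almost surely to a variable whose variance under $P$ is $\sigma^2(\rho^*)$. Since $dP_n/dP\to1$ uniformly, the Lindeberg--Feller theorem gives $Z_n\Rightarrow N(0,\sigma^2(\rho^*))$.

Let $r_n'=r_n+n^{-5/8}$. By the same lemma, $\phi_{n,\rho^*+r_n'}-\phi_{n,\rho^*-r_n'}\to0$ in $L^2$. Lemma \ref{lem:max}, applied to $\phi_{n,\rho}-\phi_{n,\rho^*-r_n'}$, shows that the oscillation of $\sqrt n\LL_n$ on $|\rho-\rho^*|\le r_n'$ tends to zero in $L^2$.

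Finally, \eqref{eq:bmean}, \eqref{eq:bdev} and Lemma \ref{lem:unif}(c) show that, for each term present in \eqref{eq:est}, the ratio $\hat b(\rho)/\hat v$ tends in probability to the corresponding $\beta$, uniformly on $|\rho-\rho^*|\le r_n$. By \eqref{eq:gbound}, the projection $\Pi_n$ is inactive with probability tending to one. Combining these facts with \eqref{eq:lin} proves (c). \qed

\paragraph{Details for Remark \ref{rem:mc}.}
Given the data, the $n^2$ random reshufflings are i.i.d. Lemma \ref{lem:max}, applied conditionally, shows that they add a uniform error of $L^2$ norm $O(K/n)=o(n^{-1/2})$ to $\check m_n$, and one of norm $O(J^{3/2}/n)$ to $\hat b_U$ and $\hat b_V$. These errors are absorbed in \eqref{eq:lin} and \eqref{eq:bdev}. In Step 1, use deviations of $1/2$ and apply Hoeffding's inequality a second time, conditionally on the data.

\subsection{Proof of Theorem \ref{thm:main}}
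For $k\ge2$ we have $x_k=\hat x_{n_{k-1}}$. The factor $(1-\rho(x_k))^{-2}$ in Lemma \ref{lem:cycle} is bounded when $x_k\in\bar\cB$. It is always at most $Cn_{k-1}^2$, and $\ell(x_k)\le Cn_{k-1}$. By Lemma \ref{lem:est}, condition (a) of Theorem \ref{thm:subopt} holds. Hence $\EE M_L\le Cn_L$ and
\begin{equation}\label{eq:Rk}
R_{[k]}\equiv\EE[\ell(x_k)(M_k-M_{k-1})]\le(D_k+C)\,\EE\ell(\hat x_{n_{k-1}})+O(n_{k-1}^{-2}).
\end{equation}
Choose $L$ with $n_{L-1}<n\le n_L$. Then $N(n)\le M_L$, so RELiQ is regenerative, and Theorem \ref{thm:nonstat} gives $R(n)\le\sum_{k\le L}R_{[k]}$. By \eqref{eq:cycles},
\[
n_L\sim n,\qquad \sum_{k=2}^L\frac{D_k}{n_{k-1}}\sim\log n,\qquad\sum_{k=2}^L\frac{D_k}{\sqrt{n_{k-1}}}=O(\sqrt n).
\]
Theorem \ref{thm:subopt} now gives (i), (ii) and the upper bound in (iii).

For the reverse bound in (iii), let $L'$ be the largest index with $n_{L'}\le n/\log n$. By Markov's inequality, $\PP(M_{L'}>n)\to0$. By Theorem \ref{thm:nonstat},
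\[
R(n)\ge\sum_{k=2}^{L'}D_k\,\EE[\ell(x_k);M_{L'}\le n].
\]
Uniform integrability gives $\sup_kn_{k-1}\EE[\ell(x_k);M_{L'}>n]\to0$. Since $\log n_{L'}\sim\log n$, the sum equals $(\kappa+o(1))\log n$.

For (iv), fix $\eta>0$. There are $\delta>0$ and $k_0$ such that $R_{[k]}\le(\kappa+\eta)D_k/n_{k-1}$ for all $k\ge k_0$ and all laws in $\cN_\delta$. If not, we could find indices $k_j\uparrow\infty$ and violating laws in $\cN_{\delta_0/j}$. Place these laws at positions $n_{k_j-1}$ and put $P$ elsewhere. The result is a local sequence, which is tame by Lemma \ref{lem:smooth}. This contradicts Theorem \ref{thm:subopt} and \eqref{eq:Rk}, both of which hold along that sequence. The first $k_0$ terms are bounded uniformly over $\cN_\delta$, by \eqref{eq:kingman} and Lemma \ref{lem:cycle}. So the limit in (iv) is at most $\kappa$, and (iii) shows that it is at least $\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
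We may assume $\kappa>0$, so that $\chi>0$ and $m$ is continuous at $\rho^*$. We use Lemma \ref{lem:unif} only with $r=1$, and Lemma \ref{lem:perturb} only for the constant sequence. Neither use needs a fourth moment.

\paragraph{Step 1: a one-parameter family.}
Write $\psi_V=\psi_V(\cdot\,;\rho^*)$. For a level $\tau$, let $(\alpha,\beta)$ minimize $\EE[(\psi_V(V)-\alpha-\beta V)^2;V\le\tau]$, and set
\[
s_V(v)=(\psi_V(v)-\alpha-\beta v)\one\{v\le\tau\}.
\]
This function is bounded. The normal equations give
\[
\EE s_V(V)=\EE[Vs_V(V)]=0,\qquad \EE[\psi_V(V)s_V(V)]=\EE s_V(V)^2.
\]
As $\tau\to\infty$, $\EE s_V(V)^2$ increases to $\inf_\beta\Var(\psi_V(V)-\beta V)$. Indeed, it never exceeds that value, so the claim is clear if $V$ is constant or the minima are unbounded. Otherwise $(\alpha,\beta)$ stays bounded, because $V$ is nonconstant on some event $\{V\le\tau_0\}$, and Fatou's lemma applies along a convergent subsequence.

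Define $s_U$ in the same way. Then $I=\EE s_V(V)^2+\EE s_U(U)^2$ increases to $\sigma^2(\rho^*)$. Fix $\tau$ with $I>0$, and let $P_\theta$ have densities $1+\theta s_U$ and $1+\theta s_V$. For small $|\theta|$, these laws have mean one and lie in $\cN_\delta$. Their Fisher information per pair, $I(\theta)$, tends to $I$ as $\theta\to0$.

The derivative of $\EE_\theta H_k(\rho)$ in $\theta$ is bounded by $Ck\EE_\theta H_k(\bar\rho)$ for $\rho\le\bar\rho$. By Lemma \ref{lem:unif}(a), we may differentiate \eqref{eq:spitzer} term by term:
\begin{equation}\label{eq:mdot}
\dot m_\theta(\rho)\equiv\partial_\theta m_\theta(\rho)=\EE[\psi_{V,\theta}(V;\rho)s_V(V)]+\EE[\psi_{U,\theta}(U;\rho)s_U(U)].
\end{equation}
By Lemma \ref{lem:unif}(b) and (c), this is bounded and tends to $I$ as $(\theta,\rho)\to(0,\rho^*)$.

\paragraph{Step 2: the optimal load.}
Fix $\eta\in(0,1)$. Choose small $r>0$ and $a>0$ such that
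\[
\dot m_\theta(\rho)\ge(1-\eta)I,\qquad I(\theta)\le(1+\eta)I\qquad\text{for }|\theta|\le a,\ |\rho-\rho^*|<r.
\]
The set $\mathcal O=\{x\in\cB:|\rho(x)-\rho^*|<r,\ \lambda(p)<(1+\eta)\lambda^*\}$ is a relative neighborhood of the minimizers of $f$. By Lemma \ref{lem:unif}(d), there is $\gamma>0$ such that, for all sufficiently small $a$,
\begin{equation}\label{eq:outside}
\ell_\theta(x)\ge\gamma\qquad\text{for }x\notin\mathcal O,\ |\theta|\le a.
\end{equation}

Let $\rho_\theta$ be the load of some minimizer of $f_\theta$. It is nonincreasing in $\theta$. Indeed, if $\theta<t$ and $\rho_\theta<\rho_t$, adding the two optimality inequalities gives $\int_{\rho_\theta}^{\rho_t}(m_t-m_\theta)\le0$, contrary to $\dot m>0$. Apply Lemma \ref{lem:perturb}(b) with $\tilde m_n=m_{\theta_n}$, $\epsilon_n=|\theta_n|$ and $z=\pm I$, along sequences $\theta_n\to0$ of fixed sign. This gives
\begin{equation}\label{eq:move}
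\rho_\theta=\rho^*-\frac{\chi h_0I}{m(\rho^*)^2}\,\theta+o(\theta).
\end{equation}

\paragraph{Step 3: reduction to tests.}
Let $x\in\mathcal O$. The optimal value $f_t^*$ is Lipschitz in $t\in[-a,a]$, being a minimum over $\bar\cB$ of uniformly Lipschitz functions. Wherever it is differentiable, its derivative equals that of the objective at a minimizer. So $t\mapsto\Delta_t(x)$ is Lipschitz, and for almost every $t$
\[
\partial_t\Delta_t(x)=h_0\int_{\rho_t}^{\rho(x)}\dot m_t(u)\,du.
\]
If $\rho(x)>\rho_\theta$, integrate over the interval $\{t\in[-a,\theta]:\rho_t<\rho(x)\}$ and use $\Delta_t(x)\ge0$ at its left end. If $\rho(x)<\rho_\theta$, argue symmetrically to the right of $\theta$. In every case,
\[
\Delta_\theta(x)\ge h_0(1-\eta)I\Big[\int_{-a}^\theta(\rho(x)-\rho_t)^+dt+\int_\theta^a(\rho_t-\rho(x))^+dt\Big].
\]

Let $a'=(1-\eta)a$ and $\mathcal Z=(\rho_{a'},\rho_{-a'})$. For $z\in\mathcal Z$, put $t(z)=\sup\{t\in[-a,a]:\rho_t>z\}$, which lies in $[-a',a']$. Write each positive part above as an integral over $z$ and apply Fubini's theorem. With $w=h_0(1-\eta)I/((1+\eta)\lambda^*)$, we obtain
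\begin{equation}\label{eq:mixture}
\ell_\theta(x)\ge w\int_{\mathcal Z}\Big[(\theta-t(z))^+\one\{\rho(x)>z\}+(t(z)-\theta)^+\one\{\rho(x)\le z\}\Big]dz.
\end{equation}
The right side is at most $2aw$. By \eqref{eq:outside}, inequality \eqref{eq:mixture} therefore holds for all $x\in\cB$ once $a$ is small.

\paragraph{Step 4: the risk of each test.}
Fix a policy and $z\in\mathcal Z$. Write $t=t(z)$ and $E=\{\rho(x(i+1))>z\}$. The event $E$ depends only on $i$ pairs and the randomization. Let $\mathrm{TV}_i(u)$ be the total variation distance between the laws of $i$ pairs under $P_{t+u/\sqrt i}$ and $P_{t-u/\sqrt i}$. Then
\begin{align*}
\int_{-a}^a\big[(\theta-t)^+\PP_\theta(E)+(t-\theta)^+\PP_\theta(E^c)\big]d\theta
&\ge\int_0^{\eta a}u\,[\PP_{t+u}(E)+\PP_{t-u}(E^c)]\,du\\
&\ge\frac1i\int_0^{\eta a\sqrt i}u\,(1-\mathrm{TV}_i(u))\,du.
\end{align*}
The last expression does not depend on the policy.

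The scores are bounded. By Taylor's formula and the central limit theorem, the log-likelihood ratio of the first law to the second converges, under the second, to $N(-2u^2I(t),4u^2I(t))$. Since $1-\mathrm{TV}_i(u)$ is the mean of the minimum of one and the likelihood ratio, it tends to $2\Phi(-u\sqrt{I(t)})$, where $\Phi$ is the standard normal distribution function. Moreover,
\[
\int_0^\infty2u\,\Phi\big(-u\sqrt{I(t)}\big)\,du=\frac1{2I(t)}\ge\frac1{2(1+\eta)I}.
\]
Using \eqref{eq:mixture} and Fatou's lemma in $(z,u)$, we conclude that
\[
\liminf_{i\to\infty}\ \inf_{\text{policies}}\ \frac{i}{2a}\int_{-a}^a\EE_\theta\ell_\theta(x(i+1))\,d\theta\ \ge\ \frac{w}{2(1+\eta)I}\cdot\frac{|\mathcal Z|}{2a}.
\]
Sum over $i<n$ and bound the average over $\theta$ by the supremum over $\cN_\delta$. The left side of \eqref{eq:lower} is then at least the right side above. By \eqref{eq:move}, as $a\to0$ this quantity tends to
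\[
\frac{(1-\eta)^2}{(1+\eta)^2}\cdot\frac{\chi h_0^2I}{2\lambda^*m(\rho^*)^2}.
\]
Letting $\eta\to0$ and then $\tau\to\infty$ proves \eqref{eq:lower}.

\paragraph{Step 5: the fourth moment.}
By Markov's inequality, $\PP(B_k<\rho^*v)\ge1/2$ for $k\le\rho^*v/2$. Hence
\[
\psi_V(v;\rho^*)\ge v\sum_k\PP(B_k<\rho^*v)\ge\frac v2\Big\lfloor\frac{\rho^*v}2\Big\rfloor.
\]
If $\EE V^4=\infty$, then $\psi_V(V)-\beta V$ has infinite variance for every $\beta$. So $\kappa=\infty$ whenever $\chi>0$. \qed

\subsection{Proof of Proposition \ref{prop:mm1}}
Here $q(\rho)=\rho/\varepsilon$ and $m(\rho)=\varepsilon^{-2}$, and we may take $\bar\rho>\rho$. Formula \eqref{eq:mdot} holds for all bounded scores that are orthogonal to the affine functions. By Step 1 of the preceding proof, a square-integrable, locally bounded function orthogonal to all such scores is affine. So we can identify $\psi_V$ and $\psi_U$, up to affine functions, by perturbing one law at a time. We expand in the Laguerre polynomials $\mathcal L_j$, which are orthonormal for the exponential law.

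If only the service law is perturbed, the Pollaczek--Khinchine formula gives
\[
m(\rho)=1+\frac{\rho(2-\rho)}{2\varepsilon^2}\,\EE V^2.
\]
Since $v^2/2-\mathcal L_2(v)$ is affine, the service law contributes $\rho^2(2-\rho)^2=(1-\varepsilon^2)^2$ to $\sigma^2/m^2$.

If only the interarrival law is perturbed, the $GI/M/1$ formula gives $q=\rho/(1-\varsigma)$, where $\varsigma\in(0,1)$ solves $\varsigma=\EE_\theta e^{-(1-\varsigma)U/\rho}$. At $\theta=0$ we have $\varsigma=\rho$, and implicit differentiation gives
\[
\partial_\theta q=\rho\,\varepsilon^{-3}\,\EE[s_U(U)e^{-\varepsilon U/\rho}].
\]
The generating function of the Laguerre polynomials gives $e^{-\varepsilon u/\rho}=\rho\sum_j\varepsilon^j\mathcal L_j(u)$. So for $j\ge2$, the $j$th coefficient of $\psi_U$ is $\frac{d}{d\rho}(\rho^2\varepsilon^{j-3})$. With $i=j-2$, the contribution to $\sigma^2/m^2$ is
\[
\rho^2\sum_{i\ge0}\varepsilon^{2i}(1+\varepsilon-i\rho)^2=\frac{\rho(1+4\varepsilon+5\varepsilon^2)}{(1+\varepsilon)^3}.
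\]
The numerator equals $1+3\varepsilon+\varepsilon^2-5\varepsilon^3\le(1+\varepsilon)^3$. This proves the first claim.

For the second claim, give $V$ and $U$ exponential laws with means $a$ and $1/a$. The stationary mean of $G_i$ becomes $1+a(m(a^2\rho)-1)$, and the score of one pair at $a=1$ is $V-U$. Put $\Xi=\sum_{i\le\nu}(G_i-m(\rho))$. The regenerative ratio formula gives
\[
\EE_a\Xi=\EE_a\nu\cdot\big[1+a(m(a^2\rho)-1)-m(\rho)\big].
\]
The variable $\sum_{i\le\nu}(1+U_i+V_i)$ has an exponential moment, so we may differentiate the likelihood ratio under the expectation at $a=1$:
\[
\EE\Big[\Xi\sum_{i\le\nu}(V_i-U_i)\Big]=\EE\nu\cdot\big[m(\rho)-1+2\rho m'(\rho)\big]\ge2\rho m'(\rho)\,\EE\nu.
\]
Wald's second identity gives $\EE(\sum_{i\le\nu}(V_i-U_i))^2=2\EE\nu$. By the Cauchy--Schwarz inequality,
\[
\sigma^2_{\rm IPA}(\rho)\ge2\rho^2m'(\rho)^2=\frac{8\rho^2}{\varepsilon^2}\,m(\rho)^2.\qquad\Box
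\]

\end{document}
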